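# MINIMAX TESTING FOR ELLIPSOIDS AND BESOV BODIES: A SHORT PROOF OF THE INGSTER–SUSLINA CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $v$ is observed in standard Gaussian noise. The hypothesis $v=0$ is tested against an $l_q$-ellipsoid of radius $R/\varepsilon$ with an $l_p$-ellipsoid of radius $\rho_\varepsilon/\varepsilon$ removed, where $\varepsilon,\rho_\varepsilon\to0$. We give a short self-contained proof of the Ingster–Suslina classification of the minimax second kind error outside the classical region. It covers the sharp Gaussian asymptotics of all five types for ellipsoids, the rates of the two main types for Besov bodies, and the trivial and degenerate types (the last, for Besov bodies, with a restriction on the boundary of its region). No extreme problem has to be solved. One inequality between monomials confines the signal to a compact window of indices and amplitudes, where scaling and convexity give the sharp constant.

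**AMS Subject Classification.** 62G10, 62G20.

**Keywords and phrases:** minimax hypothesis testing, sharp asymptotics, Newton polygon.

## 1. Introduction

### 1.1. Setting

We observe $X=\xi+v$, where the $\xi_i$ are independent standard Gaussian variables and $v\in l_2$. For a fixed level $\alpha\in(0,1)$ and $V\subset l_2$ put
$$\beta(\alpha,V)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V}E_v(1-\psi).$$
We write $\Phi$ for the standard Gaussian distribution function and define $T_\alpha$ by $\Phi(T_\alpha)=1-\alpha$. Limits are taken as $\varepsilon\to0$.

### 1.2. Alternatives

Fix $R>0$ and $\kappa=(p,q,r,s)$ with $0<p,q\le\infty$ and $r,s\in\mathbb R$. Let $\rho_\varepsilon\to0$, and put $a=\rho_\varepsilon/\varepsilon$, $b=R/\varepsilon$.

*Ellipsoidal case.* With $|v|_{r,p}=\|(i^rv_i)_{i\ge1}\|_p$, the alternative is
$$V_\varepsilon=\{v\in l_2:\ |v|_{r,p}\ge a,\ |v|_{s,q}\le b\}.$$

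*Besov bodies case.* Let $v^{(j)}$ be the restriction of $v$ to the level $2^j\le i<2^{j+1}$, and fix $0<p',q'\le\infty$. The two norms are replaced by
$$\|(2^{jr}\|v^{(j)}\|_p)_j\|_{p'}\quad\text{and}\quad\|(2^{js}\|v^{(j)}\|_q)_j\|_{q'}.$$

In both cases we write $\beta_\varepsilon=\beta(\alpha,V_\varepsilon)$. It does not matter whether the two inequalities are strict.

### 1.3. Discussion

Sharp asymptotics were found by Ermakov [2] for $p=q=2$, by Ingster [3] for $p=q$ and for $p=\infty$, and by Suslina [10] for $r=0$. Ingster and Suslina [6] obtained the general classification. Their method is developed in the monograph [7] and is used in later work such as [5]. It reduces the problem to an extreme problem for sequences of measures, shows that three-point measures are extreme, and analyses the resulting Lagrange system region by region. This analysis occupies much of the 83 pages of [6], and a second system is needed for Besov bodies.

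We keep the statistical framework of [3, 4, 6]. It consists of the Hilbert norm on sequences of measures, product priors, the linearized likelihood ratio combined with thresholding, and the nearest-point argument. The relaxation to moment constraints goes back to Pinsker [9]. Lemmas 2 and 3 below are versions of Theorems 10 and 9 of [6] for measures with bounded support, and we prove them in full. The short arguments of Sections 7 and 8 also follow ideas of [3, 6].

What is new is the replacement of the Lagrange system by a localization inequality (Lemma 4). That inequality yields both main Gaussian types and the Besov rates. The boundary types then follow by a small change of $r$ and Hölder's inequality. Our use of scaling is akin to renormalization in estimation [1], and the localization is in the spirit of concentration–compactness [8]. We obtain a variational formula for the sharp constant, but not the explicit extreme sequences of [6].

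### 1.4. Structure of the paper

Sections 2 and 3 state the results. The central one is Theorem 3, which is Theorem 4 of [6]. Section 4 contains the two probabilistic lemmas for the Gaussian types, and Sections 5–8 contain the proofs of the theorems.

Our statements differ from the printed ones in three side conditions, each noted after the theorem concerned. They involve small $\varepsilon$ in Theorem 1, the Besov hypothesis in Theorem 2, and uniformity near $p=q=2$ in Theorem 3.

## 2. Non-Gaussian asymptotics

For $p<\infty$ put
$$r_1=r+\tfrac1p-\tfrac14,\quad r_2=r+\tfrac1{2p},\quad s_1=s+\tfrac1q-\tfrac14,\quad s_2=s+\tfrac1{2q},$$
$$J=s_1-r_1,\qquad \lambda=s-\tfrac pq r=s_2-\tfrac pq r_2,$$
$$I=2(p-2)J+4\left(\tfrac pq-1\right)r_1=2(p-2)\lambda+2p\left(\tfrac pq-1\right)r_2.\tag{2.1}$$
For finite $q$, these $\lambda$ and $I$ are the quantities of [6] divided by $q$. In this form they also make sense for $q=\infty$.

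### 2.1. Classical type

The classical region is $\max(r_1,r_2)<0$, or $r<0$ if $p=\infty$. There the critical radius is of order $\varepsilon$. This result is due to Ingster [3] and is quoted in [6] without proof. We neither use nor reprove it, and from now on $\kappa$ lies outside this region.

### 2.2. Trivial type

The region $\Xi_T$ is given by:

- $J\le0$, together with $I\le0$ if $p>2$, when $p\le q$ and $p<\infty$;
- $s\le r$ and $\lambda\le0$, together with $I\ge0$ if $p<2$, when $q<p<\infty$;
- $s\le r$, when $p=\infty$.

**Theorem 1** ([6], Th. 2). *Let $\kappa\in\Xi_T$. For ellipsoids and for Besov bodies, $\beta_\varepsilon=1-\alpha$ as soon as $\rho_\varepsilon/R\le c(\kappa)$, where $c(\kappa)>0$. In particular this holds for all small $\varepsilon$.*

In [6] the equality is also stated for radii that are not small. We treat only the asymptotic regime.

### 2.3. Degenerate type

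The region $\Xi_D$ is given by $s>r>0$, $\lambda\le0$ if $p<\infty$, and by $s>r\ge0$ if $p=\infty$.

**Theorem 2** ([6], Th. 3). *Let $\kappa\in\Xi_D$, $n=(b/a)^{1/(s-r)}$ and $z=an^{-r}$. Put $D(c)=(1-\alpha)\Phi(\sqrt{2\log n}-cz)$.*

1. *For ellipsoids, $\beta_\varepsilon=D(1)+o(1)$.*
2. *For Besov bodies assume $r>0$, and if $p<\infty$ and $\lambda=0$, assume also $p'q\ge q'p$. Then $D(c_1)+o(1)\le\beta_\varepsilon\le D(c_2)+o(1)$ with constants $c_1,c_2>0$.*

The restriction at $\lambda=0$ is the one under which the result is proved in [6] (Theorem 7 and Lemma 8.2 there). Theorem 3 of [6] prints $q\ge q'$ instead.

## 3. Gaussian asymptotics

In this section $p<\infty$.

### 3.1. Types $G_1$ and $G_2$

Put
$$\Xi_{G_1}=\{r_1>0,\ J>0,\text{ and either }I<0\text{ or }p=q=2\},\qquad \Xi_{G_2}=\{r_2>0,\ \lambda>0,\ I>0\}.$$
Note that $s_k>0$ on $\Xi_{G_k}$. Define
$$U_1(a,b)=(a^{s_1}/b^{r_1})^{2/J},\qquad U_2(a,b)=(a^{s_2}/b^{r_2})^{p/\lambda}.$$
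Thus $U_k^2=(\rho_\varepsilon/R)^{A_k}(\varepsilon/R)^{-B_k}$ with the exponents of [6]:
$$A_1=4s_1/J,\quad B_1=4,\qquad A_2=2ps_2/\lambda,\quad B_2=2p(s_2-r_2)/\lambda.$$

The constant is defined as follows. A *profile* is a nonzero finite measure $\nu=dx\,\nu_x(dy)$ with compact support in $(0,\infty)^2$, such that $x\mapsto\nu_x$ is a step function with finitely many steps. For $k=1$ we also require each $\nu_x$ to have mass at most $1$. Put
$$a(\nu)=\|x^ry\|_{L_p(\nu)},\qquad b(\nu)=\|x^sy\|_{L_q(\nu)},$$
$$\mathcal E(\nu,\nu')=\iiint\Gamma_k(y,y')\,\nu_x(dy)\,\nu'_x(dy')\,dx,$$
where $\Gamma_1=(yy')^2/2$ and $\Gamma_2=\cosh(yy')-1$. Then
$$d(\kappa)=\inf_\nu\frac{\mathcal E(\nu,\nu)}{U_k^2(a(\nu),b(\nu))}.\tag{3.1}$$

**Theorem 3** ([6], Th. 4). *Let $\kappa\in\Xi_{G_k}$, $k=1,2$. For ellipsoids,*
$$\beta_\varepsilon=\Phi\big(T_\alpha-\sqrt{d(\kappa)}\,U_k(a,b)\big)+o(1).$$
*The function $d$ is positive and finite. It is bounded away from $0$ and $\infty$ on every compact subset of $\Xi_{G_k}$ that lies in the plane $p=q=2$ or is disjoint from it.*

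Here $1/q$ serves as a coordinate, so $q=\infty$ is included. The proviso about the plane is absent from [6], but it is necessary (Remark 5.1).

**Theorem 4** ([6], Th. 5). *Let $\kappa\in\Xi_{G_k}$, $k=1,2$. For Besov bodies with any $p',q'$ there are constants $d_1,d_2>0$ such that*
$$\Phi(T_\alpha-d_1U_k)+o(1)\le\beta_\varepsilon\le\Phi(T_\alpha-d_2U_k)+o(1).$$

### 3.2. Boundary log-types

Put
$$\Xi_{G_3}=\{r_1,r_2,J,\lambda>0,\ I=0,\ (p,q)\ne(2,2)\},$$
$$\Xi_{G_4}=\{r_1=0<s_1;\ p<2\text{ or }p=2\le q\},\qquad \Xi_{G_5}=\{r_2=0<s_2;\ p>2\text{ or }p=2>q\}.$$
Let $n_k=b^{1/s_k}$ and $c_p=\inf_{t>0}t^{-p}(\cosh t-1)$.

**Theorem 5** ([6], Th. 6). *For ellipsoids, $\beta_\varepsilon=\Phi(T_\alpha-u)+o(1)$, where*
$$u^2=\begin{cases}U_2^2/(2L),& L=|\log(n_1/n_2)|,& \kappa\in\Xi_{G_3},\\[2pt] \tfrac12a^4L^{1-4/p},& L=\log n_1,& \kappa\in\Xi_{G_4},\\[2pt] c_p\,a^{2p}/L,& L=\log n_2,& \kappa\in\Xi_{G_5}.\end{cases}$$

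In each case $L/\log\varepsilon^{-1}$ tends to a positive continuous function of $\kappa$. So these are formulas (3.18)–(3.20) of [6], with explicit constants.

### 3.3. Graphical representation

Consider the points
$$O=(-1,0),\qquad H=(-\tfrac12,2),\qquad P=(rp,p),\qquad Q=(sq,q).$$
Let $e=(s_2,1-2/q)$, which equals $(Q-H)/q$ for finite $q$. Direct substitution gives, for $s_1\neq0$ and $s_2\ne0$ respectively,
$$P=H+\frac{-I}{4s_1}(O-H)+\frac{pr_1}{s_1}\,e,\qquad \frac{-I}{4s_1}+\frac{pr_1}{qs_1}=1-\frac{pJ}{2s_1},\tag{3.2}$$
$$P=H+\frac{I}{2s_2}(0,1)+\frac{pr_2}{s_2}\,e,\qquad \frac{pr_2}{qs_2}=1-\frac{\lambda}{s_2}.\tag{3.3}$$
So, apart from $p=q=2$, type $G_1$ means that $P$ is inside the triangle $OHQ$. Type $G_2$ means that $P$ is inside the vertical half-strip above the segment $HQ$. Types $G_3$, $G_4$, $G_5$ correspond to $P$ lying on $HQ$, on $OH$, and on the vertical ray from $H$.

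**Lemma 1.** *Every non-classical $\kappa\notin\Xi_T\cup\Xi_D$ belongs to one of $\Xi_{G_1},\dots,\Xi_{G_5}$.*

*Proof.* Necessarily $p<\infty$. If $p>q$, the inequalities $\lambda\le0$, $s>r$ force $r>0$, that is, $\kappa\in\Xi_D$. Hence for $p>q$ either $\lambda>0$, or $p<2$ and $I<0$. We now read the signs from (2.1).

- Let $p\le2$, $p\le q$. Then $r_1\ge0$ and $J>0$, which gives $G_1$ or $G_4$.
- Let $p\ge2$, $p\ge q$, $(p,q)\ne(2,2)$. Then $r_2\ge0$ and $\lambda>0$, which gives $G_2$ or $G_5$.
- Let $q<p<2$, so that $r_1\ge0$. If $I\ge0$, then $\lambda>0$ and hence $r_1>r_2>0$. Consequently $I\le0$ implies $J>0$. We get one of $G_1$–$G_4$.
- Let $2<p<q$, so that $r_2\ge0$. If $I\le0$, then $J>0$ and hence $r_2>r_1>0$. Consequently $I\ge0$ implies $\lambda>0$. We get one of $G_1$–$G_3$ or $G_5$. ∎

In [6] the Gaussian regions are obtained by dividing the complement of $\Xi_T\cup\Xi_D$ according to the signs of $I$ and $\max(r_1,r_2)$. By Lemma 1 our theorems cover all of them.

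## 4. Test procedures and priors

Let $\bar\pi=(\pi_i)$ be a sequence of finite measures on $[0,K]$. Put
$$f_i(x)=\int(e^{-t^2/2}\cosh tx-1)\,\pi_i(dt),\qquad \sigma_i=\int t^2\,\pi_i(dt).$$
Then $Ef_i(\xi_i)=0$, and
$$\|\bar\pi\|^2:=\sum_iEf_i(\xi_i)^2=\sum_i\iint(\cosh tt'-1)\,\pi_i(dt)\,\pi_i(dt'),$$
$$\langle\bar\pi,v\rangle:=\sum_iEf_i(\xi_i+v_i)=\sum_i\int(\cosh tv_i-1)\,\pi_i(dt).$$
We use the elementary bounds
$$|f_i(x)|+|f_i'(x)|\le C_K\sigma_ie^{(K+1)|x|},\qquad \sum\sigma_i^2\le2\|\bar\pi\|^2,\qquad \sum\sigma_iv_i^2\le2\langle\bar\pi,v\rangle.\tag{4.1}$$

Call a family $\bar\pi=\bar\pi_\varepsilon$ *regular* if $K$ is fixed, $\|\bar\pi\|\asymp1$, and $\sup_ii^c\sigma_i\to0$ for some $c>0$. A sum of two regular families is regular. For a regular family, (4.1) gives $\sum E|f_i(\xi_i)|^m\to0$ for $m=3,4$. By Lyapunov's theorem, $S(\xi)/\|\bar\pi\|$ is asymptotically standard Gaussian, where $S(X)=\sum f_i(X_i)$.

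### 4.1. Upper bounds

**Lemma 2.** *If $\bar\pi$ is regular, then for any sets $V=V_\varepsilon$*
$$\beta(\alpha,V)\le\Phi\Big(T_\alpha-\inf_{v\in V}\langle\bar\pi,v\rangle/\|\bar\pi\|\Big)+o(1).$$

*Proof.* Normalize so that $\|\bar\pi\|=1$. Fix a large $N$ and put $\tau_i=2\sqrt{\log(i+N)}$, so that $\sum P(|\xi_i|>\tau_i)\le1/N$. Reject if $S(X)>T:=T_{\alpha-2/N}$ or if $|X_i|>\tau_i$ for some $i$. For small $\varepsilon$ this test has level at most $\alpha$.

If $|v_i|>2\tau_i$ for some $i$, the test accepts with probability at most $1/N$.

Otherwise write $S(\xi+v)=S(\xi)+\mu+\Delta$, where $\mu=\langle\bar\pi,v\rangle$ and $E\Delta=0$. By (4.1),
$$E\Delta^2\le C\sum\sigma_i^2v_i^2e^{2(K+1)|v_i|}\le\theta\mu,\qquad \theta:=2C\sup_i\sigma_ie^{4(K+1)\tau_i}.$$
Here $\theta\to0$, because $e^{4(K+1)\tau_i}=O(i^c)$. By Chebyshev's inequality, $|\Delta|\le\theta^{1/4}(1+\mu)$ with probability at least $1-\theta^{1/2}$. Hence $P_v(S\le T)\le\Phi(T-\mu)+o(1)$, uniformly in $v$. Finally let $N\to\infty$. ∎

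### 4.2. Lower bounds

Suppose that finitely many $\pi_i$ are nonzero and that each has mass at most $1$. Let $\Pi$ be the prior with independent symmetric coordinates under which $|v_i|$ has law $\pi_i$, the missing mass being placed at $0$.

**Lemma 3.** *If $\bar\pi$ is regular and $\Pi(V)\to1$, then $\beta(\alpha,V)\ge\Phi(T_\alpha-\|\bar\pi\|)+o(1)$.*

*Proof.* We may assume $\|\bar\pi\|\to u$. The likelihood ratio of the mixture is $\Lambda=\prod(1+f_i(X_i))$. Under $P_0$ the moment bounds above give $\sum|f_i|^3\to0$ and $\sum f_i^2\to u^2$ in probability. So $\log\Lambda$ converges in law to $N(-u^2/2,u^2)$.

For any test of level $\alpha$ and any $c>0$,
$$E_0(1-\psi)\Lambda\ge E_0\min(\Lambda,c)-c\alpha.$$
For $c=e^{uT_\alpha-u^2/2}$ the right side tends to $\Phi(T_\alpha-u)$. ∎

To check that $\Pi(V)\to1$ we use the following consequence of $\operatorname{Var}Z\le mEZ$:

(LLN) If $Z$ is a sum of independent variables with values in $[0,m]$ and $m=o(EZ)$, then $Z/EZ\to1$ in probability.

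## 5. Gaussian asymptotics for ellipsoids

In Sections 5 and 6 we use only that $b\to\infty$. The error $\beta_\varepsilon$ is nonincreasing in $a$, while $U_k$ and $u$ are proportional to positive powers of $a$. By monotonicity and passage to subsequences, it therefore suffices to treat the case where $U_k$, respectively $u$, has a finite positive limit.

### 5.1. Scales

Let $\kappa\in\Xi_{G_k}$, $k=1,2$, and $U=U_k(a,b)$. The *scales* of $(a,b)$ are the index $n$, the density $h$ and the amplitude $z$ determined by
$$n^r(nh)^{1/p}z=a,\qquad n^s(nh)^{1/q}z=b,\qquad h=1\text{ if }k=1,\quad z=1\text{ if }k=2.\tag{5.1}$$
Solving these equations gives $U=\sqrt n\,hz^2$. Since $U\asymp1$, we have $n\asymp b^{1/s_k}\to\infty$, $hz^2\asymp n^{-1/2}$ and $nh\to\infty$.

To a signal $v$ attach the points $(x_i,y_i)=(i/n,|v_i|/z)$ and the measure
$$\nu_v=\frac1{nh}\sum_{i:\,v_i\ne0}\delta_{(x_i,y_i)}.$$
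For a point $Z=(Z_1,Z_2)$ write $\chi_Z=x^{Z_1}y^{Z_2}$. If $q=\infty$, let $\chi_Q$ be $0$ when $x^sy\le1$ and $\infty$ otherwise. Then
$$\nu_v(\chi_P)=(|v|_{r,p}/a)^p,\qquad \nu_v(\chi_Q)\le1\iff|v|_{s,q}\le b.$$

Conversely, a profile $\nu$ defines a sequence $\bar\pi^\nu$ in which $\pi_i$ is $h$ times the image of $\nu_{i/n}$ under $y\mapsto zy$. Since $z\to0$ for $k=1$ and $z=1$ for $k=2$,
$$\|\bar\pi^\nu\|^2\sim nh^2z^4\,\mathcal E(\nu,\nu)=U^2\mathcal E(\nu,\nu).\tag{5.2}$$
This family is regular, because $\sigma_i=O(n^{-1/2})$ and only indices $i=O(n)$ occur.

### 5.2. Localization

For $0<\gamma\le1/4$ put $\omega(t)=\min(t,1/t)^\gamma$ and
$$\pi_i^0=i^{-1/2}\omega(i/n)\,\delta_1,\qquad M(v)=\langle\bar\pi^0,v\rangle/U.$$
The family $\bar\pi^0$ is regular, since $\sum i^{-1}\omega^2(i/n)\asymp1$ and $i^{1/4}\sigma_i\le n^{-\gamma}$. Define the window $W_K=[1/K,K]^2$. If $p=q=2$, take $W_K=[1/K,K]\times(0,\infty)$ instead.

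**Lemma 4.** *There are $\gamma$, $C$ and $C_K$, independent of $a$ and $b$, such that for all $K>1$ and all $v$ with $|v|_{s,q}\le b$,*
$$\int_{W_K^c}\frac{\chi_P}{\omega(x)}\,d\nu_v\le CK^{-\gamma}(1+M(v)),\qquad \int_{W_K}\frac{\chi_P}{\omega(x)}\,d\nu_v\le C_KM(v).$$
*The constants can be chosen uniformly on the compact sets of Theorem 3.*

*Proof.* First let $(p,q)\ne(2,2)$. Put $F=O$ if $k=1$, and $F=(-\frac12,2m)$ with a large integer $m$ if $k=2$. Put $Q'=H+le$, where $l<q$ is close to $q$ (large if $q=\infty$). By (3.2) or (3.3), $P$ is an interior point of the triangle $FHQ'$. So for small $\gamma$ the four points $P+(\pm3\gamma,\pm\gamma)$ lie in this triangle.

The function $\log\chi_Z$ is linear in $Z$, so its maximum over the triangle is attained at a vertex. Also
$$\chi_{Q'}=\chi_H^{1-l/q}(x^sy)^l\le\max(\chi_H,\chi_Q).$$
Therefore
$$\chi_P\le\omega(x)^3\,\omega(y)\max(\chi_F,\chi_H,\chi_Q).\tag{5.3}$$
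If $p=q=2$, then $P$ lies in the open horizontal segment $HQ$, and (5.3) holds without the factor $\omega(y)$. The same $m,l,\gamma$ serve for nearby $\kappa$, taken within the plane $p=q=2$ in the latter case.

Outside the window, (5.3) gives
$$\chi_P/\omega(x)\le K^{-\gamma}\big(\omega(x)\chi_F+\omega(x)\chi_H+\chi_Q\big).$$
Inside it, $\chi_P/\omega(x)\le C_K\,\omega(x)\chi_H$. It remains to integrate these terms. We know that $\nu_v(\chi_Q)\le1$, and
$$UM(v)=\sqrt n\,h\int x^{-1/2}\omega(x)(\cosh zy-1)\,d\nu_v.$$
Expanding $\cosh$ gives $\nu_v(\omega(x)\chi_H)\le2M(v)$. For $k=2$ it also gives $\nu_v(\omega(x)\chi_F)\le(2m)!\,M(v)$. For $k=1$ we have $\nu_v(\omega(x)\chi_F)\le\sum i^{-1}\omega(i/n)\le C$. ∎

For $v\in V_\varepsilon$ the lemma yields $1\le CK^{-\gamma}(1+M(v))+C_KM(v)$. Choosing $K$ with $CK^{-\gamma}\le1/2$ shows that $M(v)$ is bounded below. By Lemma 2,
$$\beta_\varepsilon\le\Phi(T_\alpha-cU)+o(1),\tag{5.4}$$
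with $c>0$ uniform on the compact sets of Theorem 3.

### 5.3. Proof of Theorem 3: lower bound

Fix a profile $\nu$ and a small $\eta>0$. Form $\bar\pi^\nu$ with the scales of the pair
$$\big((1+\eta)a/a(\nu),\ (1-\eta)b/b(\nu)\big).$$
Its masses are at most $1$ for small $\varepsilon$. Under the corresponding prior, $|v|_{r,p}^p$ has mean asymptotic to $((1+\eta)a)^p$, and each summand is $O(1/(nh))$ times this mean. By (LLN), $|v|_{r,p}/a\to1+\eta$ in probability. Likewise $|v|_{s,q}/b\to1-\eta$ if $q<\infty$, while $|v|_{s,\infty}\le(1-\eta)b$ surely if $q=\infty$. So $\Pi(V_\varepsilon)\to1$.

Since $U_k$ is a monomial, (5.2) gives
$$\|\bar\pi^\nu\|^2=(1+O(\eta))\,U^2\,\frac{\mathcal E(\nu,\nu)}{U_k^2(a(\nu),b(\nu))}.$$
Apply Lemma 3, let $\eta\to0$, and take the infimum over $\nu$. With $d=d(\kappa)$ we obtain
$$\beta_\varepsilon\ge\Phi(T_\alpha-\sqrt d\,U)+o(1).$$

Comparison with (5.4) shows that $d\ge c^2$. By (3.1), $d$ is an infimum of continuous functions of $\kappa$, so it is also bounded above on compact sets.

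### 5.4. Proof of Theorem 3: upper bound

Fix a small $\eta>0$. Call $v\in V_\varepsilon$ *moderate* if $M(v)\le\sqrt d/\eta$. By Lemma 4 there is $K=K(\eta)$ such that $\int_{W_K}\chi_P\,d\nu_v\ge1-\eta$ for every moderate $v$.

Cut $[1/K,K]$ into finitely many intervals $\Delta$ whose endpoints have ratio at most $1+\eta$. Let $N_\Delta\sim n|\Delta|$ be the number of $i$ with $x_i\in\Delta$. For moderate $v$ define a profile $\tilde\nu$ by
$$\tilde\nu_x=\frac1{hN_\Delta}\sum_{i:\ x_i\in\Delta,\ (x_i,y_i)\in W_K}\delta_{y_i},\qquad x\in\Delta.$$
This spreads each atom of $\nu_v$ in the window over its interval. Hence, for small $\varepsilon$ and with $C=C(\kappa)$,
$$a(\tilde\nu)\ge1-C\eta,\qquad b(\tilde\nu)\le1+C\eta.\tag{5.5}$$

Let $\mathcal C$ be the set of all profiles that are constant on these intervals, are supported in $W_K$, and satisfy (5.5). It does not depend on $\varepsilon$. It is convex, because $a(\nu)^p$ and $b(\nu)^q$ are linear in $\nu$, and for $q=\infty$ the second condition only restricts the support.

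If $\mathcal C$ is nonempty, then $\mathcal E(\nu,\nu)$ attains its minimum on $\mathcal C$ at some $\nu^*$. Indeed, $\mathcal E(\nu,\nu)$ controls the mass of $\nu$, so weak compactness applies. For $p=q=2$ the window is unbounded, but everything then depends only on the finitely many second moments of the $\nu_x$. Differentiating along segments in $\mathcal C$, and then using (3.1) and (5.5), we get
$$\mathcal E(\nu^*,\nu)\ge\mathcal E(\nu^*,\nu^*)\ge(1-O(\eta))\,d\qquad\text{for all }\nu\in\mathcal C.\tag{5.6}$$

Let $\bar\pi^*=\bar\pi^{\nu^*}$, formed with the scales of $(a,b)$. For moderate $v$, discard the coordinates outside the window and use $\cosh(z^2yy')-1\ge z^4\Gamma_k(y,y')$. This gives, uniformly in $v$,
$$\langle\bar\pi^*,v\rangle\ge(1-o(1))\,nh^2z^4\,\mathcal E(\nu^*,\tilde\nu).$$
By (5.2) and (5.6), $\langle\bar\pi^*,v\rangle/\|\bar\pi^*\|\ge(1-O(\eta))\sqrt d\,U$.

Now put
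$$\bar\pi=\bar\pi^*/\|\bar\pi^*\|+\eta\,\bar\pi^0.$$
If $\mathcal C$ is empty, there are no moderate signals and we omit the first term. The family $\bar\pi$ is regular and $\|\bar\pi\|\le1+O(\eta)$. Every $v\in V_\varepsilon$ satisfies $\langle\bar\pi,v\rangle\ge(1-O(\eta))\sqrt d\,U$: the first term gives this for moderate $v$, and the second for all other $v$. Apply Lemma 2 and let $\eta\to0$. Theorem 3 is proved. ∎

### 5.5. Proof of Theorem 5

On $\Xi_{G_3}$, formulas (3.2) and (3.3) give $r_1/s_1=r_2/s_2$ and $q\ne2$. In particular $n_1\ne n_2$. Define $n_-<n_+$ as follows:

- for $G_3$, $\{n_-,n_+\}=\{n_1,n_2\}$;
- for $G_4$, $n_-=1$ and $n_+=n_1$;
- for $G_5$, $n_-=1$ and $n_+=n_2$.

Then $L=\log(n_+/n_-)$. Since $u\asymp1$, we have $a=n_k^{r_k}b^{o(1)}$ for each $n_k$ that occurs in this list.

Fix a small $\eta>0$. Let $\mathcal I$ and $\mathcal I'$ be the sets of indices in $[n_-b^{-\eta},n_+b^\eta]$ and in $[n_-b^\eta,n_+b^{-\eta}]$. The sum of $1/i$ over either set is $(1+O(\eta))L$.

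For $G_5$ with $p>2$, choose $t>0$ with $\cosh t^2-1=c_pt^{2p}$; the infimum defining $c_p$ is attained in this case. In all other cases put $t=\eta$.

*Upper bound.* Let $n_+=n_k$. For small $\gamma>0$, replacing $r$ by $r+\gamma$ moves $\kappa$ into $\Xi_{G_k}$. This follows from (2.1). For $G_3$, note that $\partial I/\partial r=-2p(1-2/q)$ and that $n_1>n_2$ exactly when $q>2$.

If the indices above $\mathcal I$ contribute at least $\eta a^p$ to $|v|_{r,p}^p$, then
$$|v|_{r+\gamma,p}\ge\eta^{1/p}a\,(n_kb^\eta)^\gamma=n_k^{r_k+\gamma}\,b^{\eta\gamma+o(1)}.$$
For this radius and the parameter $r+\gamma$ we have $U_k\to\infty$. So by Theorem 3 a test of level $\eta$ detects all such $v$ with error $o(1)$. Indices below $\mathcal I$ exist only for $G_3$, and they are handled in the same way with $r-\gamma$. At a cost of $2\eta$ in the level we may therefore assume
$$\sum_{\mathcal I}i^{rp}|v_i|^p\ge(1-2\eta)a^p.\tag{5.7}$$

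Take the regular family $\pi_i=(iL)^{-1/2}\delta_t$, $i\in\mathcal I$. Then
$$\frac{\langle\bar\pi,v\rangle}{\|\bar\pi\|}=(1+O(\eta))\,\frac{\sum_{\mathcal I}i^{-1/2}(\cosh tv_i-1)}{\sqrt{L(\cosh t^2-1)}}.\tag{5.8}$$
For $G_5$ with $p>2$ we have $rp=-1/2$ and $\cosh tv_i-1\ge c_pt^p|v_i|^p$. So (5.8) is at least $(1-O(\eta))u$.

In the other cases (5.8) is at least $(1-O(\eta))\Sigma/\sqrt{2L}$, where $\Sigma=\sum_{\mathcal I}i^{-1/2}v_i^2$. By Hölder's inequality, the left side of (5.7) is at most
$$\Sigma^{p/2}\Big(\sum_{\mathcal I}i^{-1}\Big)^{1-p/2}\quad\text{for }G_4\text{ and for }G_5\text{ with }p=2,$$
and, by (3.3), at most
$$\Sigma^{\lambda/s_2}\,b^{pr_2/s_2}\quad\text{for }G_3.$$
So (5.8) is again at least $(1-O(\eta))u$. Apply Lemma 2 and let $\eta\to0$.

*Lower bound.* For $i\in\mathcal I'$ take $\pi_i=h_i\delta_{z_i}$ with $h_iz_i^2=wi^{-1/2}$. The number $w$ is chosen so that $E|v|_{r,p}^p=((1+\eta)a)^p$. With $L'=\sum_{\mathcal I'}1/i$, the choices are:

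| Type | $z_i$ | $E\lvert v\rvert_{r,p}^p$ | $\lVert\bar\pi\rVert^2$, up to $1+o(1)$ |
|---|---|---|---|
| $G_3$ | $(i/n)^{-gs_2}$ | $wL'n^{pr_2}$ | $w^2L'/2$ |
| $G_4$ | $w^{1/2}i^{-1/4}$ | $w^{p/2}L'$ | $w^2L'/2$ |
| $G_5$ | $t$ | $wt^{p-2}L'$ | $w^2L't^{-4}(\cosh t^2-1)$ |

For $G_3$, here $g=(1-2/q)^{-1}$, and $n$ is the index scale (5.1), with $k=2$, of the pair $((1+\eta)a,(1-\eta)b)$. Thus $wL'=U_2((1+\eta)a,(1-\eta)b)$.

In every row the last entry is $(1+O(\eta))u^2$. Hence $w\asymp L^{-1/2}$, and $i^{1/2}\sigma_i=w\to0$.

For $G_3$ we have $n=n_2b^{o(1)}$, so
$$z_i=b^{o(1)}(i/n_2)^{-gs_2},\qquad h_i=b^{o(1)}(i/n_1)^{2gs_1}.$$
Both tend to $0$ uniformly on $\mathcal I'$, because $g>0$ exactly when $n_1>n_2$. For $G_4$ we have $h_i=1$ and $z_i\to0$, and for $G_5$ we have $h_i\to0$. This justifies the last column and shows that $\bar\pi$ is regular with masses at most $1$.

It remains to check that $\Pi(V_\varepsilon)\to1$. For $G_4$ the value $|v|_{r,p}$ is not random. Otherwise each summand of $|v|_{r,p}^p$ is $O(i^{-1/2})$ times the mean, and (LLN) applies.

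For $G_3$ and $q<\infty$ the same argument applies to $|v|_{s,q}^q$, whose mean is $wL'n^{qs_2}=((1-\eta)b)^q$. For $G_3$ and $q=\infty$ we have $i^sz_i=(1-\eta)b$.

For $G_4$ and $G_5$, the $L_q(\Pi)$-norm of $|v|_{s,q}$ is $O((n_kb^{-\eta})^{s_k})=o(b)$, with $k=1$ and $k=2$ respectively. Markov's inequality then suffices. Apply Lemma 3 and let $\eta\to0$. ∎

**Remark 5.1.** The proviso in Theorem 3 cannot be dropped. For $\kappa\in\Xi_{G_3}$ and $L\ge1$ take $\nu_x=L^{-1}x^{2gs_1}\delta_{y(x)}$ with $y(x)=x^{-gs_2}$. Let $x$ range over $[e^{-L},1]$ if $g>0$ and over $[1,e^L]$ if $g<0$, where $e$ now denotes Euler's number. Then $a(\nu)=b(\nu)=1$, and $\mathcal E(\nu,\nu)=1/(2L)$ for $k=1$. Approximation by step functions shows that the infimum (3.1) is $0$.

By upper semicontinuity, $d\to0$ as $\kappa\in\Xi_{G_1}$ approaches a point of $\Xi_{G_3}$. Every point of $\Xi_{G_1}$ with $p=q=2$ is a limit of points of $\Xi_{G_3}$. It is therefore also the limit of a sequence in $\Xi_{G_1}$ along which $d\to0$.

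## 6. Besov bodies: proof of Theorem 4

### 6.1. Upper bound

Let $v\in V_\varepsilon$ and $M=M(v)$. Lemma 4 applies to each vector $2^{-|s|}v^{(j)}$, whose value of $M$ is at most that of $v$. It gives
$$\big(2^{jr}\|v^{(j)}\|_p/a\big)^p\le C\,\omega(2^j/n)\,\big\{K^{-\gamma}(1+M)+C_KM\big\}.$$
The factors $\omega(2^j/n)$ decay geometrically on both sides of $j=\log_2n$. Taking the $l_{p'}$-norm in $j$ of the $p$-th roots therefore yields
$$1\le C'\{K^{-\gamma}(1+M)+C_KM\}.$$
As before, $M$ is bounded below by a positive constant, and Lemma 2 applied to $\bar\pi^0$ gives the upper bound.

### 6.2. Lower bound

Take the scales of $(2a,b/2)$. Round $n$ down to a power $2^j$, and adjust $z$ (if $k=1$) or $h$ (if $k=2$) so as to keep the first equation of (5.1). The left side of the second equation is then proportional to $n^J$ or $n^\lambda$, so it does not increase. The quantity $\sqrt n\,hz^2$ changes by a bounded factor.

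Put $\pi_i=h\delta_z$ on level $j$ and $\pi_i=0$ elsewhere. By (LLN) the number of nonzero coordinates is asymptotic to $nh$ in probability, so $\Pi(V_\varepsilon)\to1$. Also $\|\bar\pi\|^2=nh^2(\cosh z^2-1)\le CU^2$. Apply Lemma 3. ∎

## 7. Degenerate type: proof of Theorem 2

### 7.1. Upper bounds

Note that $n\to\infty$ and $z=an^{-r}=bn^{-s}$. Note also that $q<p$ if $p<\infty$. The event $\max_{i\le Cn}|X_i|>\sqrt{2\log(Cn)}$ has $P_0$-probability $o(1)$. Reject on this event, and otherwise reject with probability $\alpha-o(1)$. If $\max_{i\le Cn}|v_i|\ge cz$, the error of this test is at most $D(c)+o(1)$. It remains to find such a coordinate.

*Ellipsoids.* We show that $C=c=1$ works. Put $x_i=i/n$ and $y_i=|v_i|/z$, so that
$$\|x^sy\|_q\le1\le\|x^ry\|_p.$$
Suppose that $y_i<1$ for all $i\le n$. If $p<\infty$, every nonzero coordinate satisfies $(x_i^ry_i)^p<(x_i^sy_i)^q$. For $i\le n$ this holds because $rp\ge sq$ and $p>q$. For $i>n$ it holds because $x_i^ry_i<x_i^sy_i\le1$. Summing gives a contradiction. If $p=\infty$, then $x_i^ry_i<1$ for $i\le n$ and $x_i^ry_i\le x_i^{r-s}$ for $i>n$, which is again a contradiction.

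*Besov bodies.* Put $\theta=q/p$, with $\theta=0$ if $p=\infty$. Let
$$x_j=2^j/n,\qquad y_j=\|v^{(j)}\|_\infty/z,\qquad w_j=2^{js}\|v^{(j)}\|_q/b.$$
Then $\|w\|_{q'}\le1$ and
$$2^{jr}\|v^{(j)}\|_p/a\le\min\{x_j^{r-s},\ x_j^{r-\theta s}y_j^{1-\theta}w_j^\theta\}.$$
The left side has $l_{p'}$-norm at least $1$. By the first bound, the levels with $x_j>C$ contribute little when $C$ is large.

By the second bound, the remaining levels contribute at most $C'\max_{x_j\le C}y_j^{1-\theta}$. If $r>\theta s$, this follows by summing a geometric series. If $r=\theta s$, it follows from $\theta p'\ge q'$. Hence $\max_{i\le2Cn}|v_i|\ge cz$ for some $c>0$.

### 7.2. Lower bounds

Suppose that $V_\varepsilon$ contains $N\to\infty$ vectors, each with a single nonzero coordinate $z_i\in(0,\bar z]$, at distinct places $i$. Put $\tau=\sqrt{2\log N}$. The likelihood ratio of their uniform mixture is at least
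$$\tilde\Lambda=N^{-1}\sum_ie^{z_iX_i-z_i^2/2}\,\mathbf 1\{X_i\le\tau\}.$$
We have
$$E_0\tilde\Lambda\ge\Phi(\tau-\bar z),\qquad \operatorname{Var}_0\tilde\Lambda\le\max_ie^{z_i^2-\tau^2/2}\,\Phi(\tau-2z_i).$$
The expression under the maximum is at most $e^{-\tau^2/18}$ if $z_i\le2\tau/3$. Otherwise Mills' inequality bounds it by $e^{-(z_i-\tau)^2}/(2z_i-\tau)\le3/\tau$. So the variance tends to $0$, and
$$\beta_\varepsilon\ge(1-\alpha)\Phi(\tau-\bar z)+o(1).$$

For ellipsoids take $z_i=ai^{-r}$ with $n(1-1/\log n)\le i<n$. Then $\tau=\sqrt{2\log n}+o(1)$ and $\bar z=z(1+O(1/\log n))$, which gives $D(1)+o(1)$. For Besov bodies take $z_i=a2^{-jr}\le2^rz$ on the level with $n/2<2^j\le n$. ∎

## 8. Trivial type: proof of Theorem 1

We first find $\theta\in[0,1]$ such that $\zeta=r+\theta/p$ satisfies
$$\zeta\ge0,\qquad 2\theta-4\zeta\le1,\qquad s+\theta/q-\zeta\le0.\tag{8.1}$$
For finite $p\ne2$ let
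$$\theta_*=\frac12+\frac{2pr_2}{p-2}=1+\frac{2pr_1}{p-2}.$$
This value makes the middle condition an equality. The following choices work; in each row the last entry is nonpositive on $\Xi_T$.

| Case | $\theta$ | $s+\theta/q-\zeta$ |
|---|---|---|
| $p\le q$, $p<\infty$, $r_1\ge0$ | $1$ | $J$ |
| $p\le q$, $r_1<0$ (so $p>2$) | $\theta_*\in[\frac12,1)$ | $I/(2p-4)$ |
| $p>q$ or $p=\infty$; $r\ge0$ | $0$ | $s-r$ |
| $p>q$, $r<0\le r_2$ | $-rp\in(0,\frac12]$ | $\lambda$ |
| $p>q$, $r_2<0$ (so $p<2$) | $\theta_*\in(\frac12,1]$ | $I/(2p-4)$ |

Now fix $\varepsilon$. For each level $j$ put $n=2^j$, $N=\lfloor n^\theta\rfloor$ and $z=Can^{-\zeta}$. Take $N$ disjoint groups of $m=\lfloor n/N\rfloor$ indices in this level. Independently in each group, give one uniformly chosen coordinate the value $\pm z$ with a random sign.

For a suitable $C=C(\kappa)$, the first norm of the resulting vector is at least $a$. By (8.1) its second norm is at most $2^{|s|}Ca$. This holds both for ellipsoids and for Besov bodies. So the vector lies in $V_\varepsilon$ once $a/b\le2^{-|s|}/C$.

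The likelihood ratio $\Lambda_j$ of this prior satisfies
$$E_0\Lambda_j^2=\big(1+(\cosh z^2-1)/m\big)^N.$$
This is bounded in $j$, because $z$ and $N^2z^4/n$ are bounded by (8.1). Under $P_0$ the $\Lambda_j$ are independent with mean $1$, so their averages over more and more levels tend to $1$ in $L_2(P_0)$. These averages are likelihood ratios of priors on $V_\varepsilon$. Hence $\beta_\varepsilon\ge1-\alpha$, and the constant test $\psi=\alpha$ gives equality. ∎
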